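# Bandit Multiclass Linear Classification: A Short Proof for the Weakly Separable Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit online classification with $K$ classes and bandit feedback, for examples in the unit ball that are weakly linearly separable with margin $\gamma$. Beygelzimer et al. (2019) obtained an efficient algorithm for this problem by proving that the rational kernel makes such examples strongly separable. We give a short, self-contained proof of their theorem, including its explicit constants. Both of its margin bounds come from one formula, into which we substitute two different pairs of univariate functions.

1. The function $\cos(\lambda\sqrt z)$ gives the mistake bound $2^{O(\sqrt{1/\gamma}\,\log K)}$. This removes a logarithmic factor from the original exponent.
2. A product of linear factors gives the mistake bound $2^{O(K\log K\,\log^2(2/\gamma))}$.

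## 1. Introduction

In online multiclass classification with bandit feedback, a learner labels a stream of examples and is told only whether each label was right. Write $[K]=\{1,\dots,K\}$, and let $X$ be the closed unit ball of $\mathbb R^d$.

> **Protocol 1.** In each round $t=1,\dots,T$:
> 1. An adversary fixes $(x_t,y_t)\in X\times[K]$ and shows $x_t$.
> 2. The learner announces one label $\widehat y_t\in[K]$.
> 3. The learner is told whether $\widehat y_t=y_t$.

A round with $\widehat y_t\ne y_t$ is a *mistake*. Suppose that some linear multiclass classifier labels every example correctly with margin $\gamma$. Beygelzimer et al. (2019) showed that an efficient kernel algorithm then makes at most
$$\min\left(2^{\widetilde O(K\log^2(1/\gamma))},\;2^{\widetilde O(\sqrt{1/\gamma}\log K)}\right)$$
mistakes in expectation, whatever $d$ and $T$ are. The difficulty lies in their margin transformation theorem (their Theorem 5). It says that, in the feature space of the rational kernel, a single hyperplane separates each class from the rest with an explicit margin. The proof passes through two polynomial approximation theorems, seven lemmas, and a proposition on Chebyshev polynomials.

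We prove this theorem, with a margin at least as large for all $K$ and $\gamma$, from three short lemmas. The savings have three sources.

First, we never expand a polynomial in the coordinates of $x$. We work with functions of the $K-1$ score differences and measure them by the sum of the absolute values of their coefficients. This quantity is submultiplicative, and it bounds the feature-space norm by the triangle inequality. No counting of multi-indices is needed.

Second, degrees play no role in this bound, so power series are allowed. The series $\cos(\lambda\sqrt z)$ replaces the powers of Chebyshev polynomials. All we need to know about it is that $|\cos u|\le1$ and $e^u/2\le\cosh u\le e^u$ for $u\ge0$.

Third, we do not approximate the sign function. In our separating formula, one violated constraint cancels the only positive term, whatever the other constraints do. We therefore need no estimates inside the margin beyond non-negativity, and no lower bound on a denominator for negative examples.

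## 2. Related work

Kakade et al. (2008) introduced the linear bandit classification problem. Daniely and Helbertal (2013) gave an inefficient algorithm with $\widetilde O(K/\gamma^2)$ mistakes. The work closest to ours is Beygelzimer et al. (2019). The algorithm, its analysis in Section 4, the choice of kernel, and the reduction to intersections of halfspaces are theirs. Fakcharoenphol and Prompak (2019) adapt that approach to group separability. Mousavi-Hosseini and Erdogdu (2026) obtain $\widetilde O(K/\gamma^2)$ mistakes efficiently by a policy gradient method. Their learner may query a second label after a wrong prediction, which Protocol 1 does not allow.

The polynomials of Beygelzimer et al. come from Klivans and Servedio (2008), who give two constructions. One sums powers of Chebyshev polynomials. The other follows Beigel, Reingold and Spielman (1995): it sums Newman's (1964) rational approximations to the sign function and clears denominators. The latter remains the standard route; see, for example, Bun and Juvekar (2026, Section 8). For intersections of $K$ halfspaces with i.i.d. examples, Goel and Klivans (2019) obtain complexity $K^{O(1/\gamma)}$ from low-weight approximators. Patel and Vempala (2026) give a bound whose exponent depends on the dimension.

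Our proof borrows several of these ideas. Summing one penalty per halfspace comes from Klivans and Servedio. Clearing denominators comes from Beigel et al., and our dyadic product is a variant of their form of Newman's product. The function $\cos(\lambda\sqrt z)$ is the classical limit of the rescaled Chebyshev polynomials $T_n(1-\lambda^2z/(2n^2))$. Lemma 7 is a multivariate version of the tensor representation that Shalev-Shwartz, Shamir and Sridharan (2011) use for power series in one linear form. Everything we use is proved below.

## 3. Weak and strong separability

**Definition 1 (Linear separability).** Let $(x_t,y_t)_{t=1}^T$ be examples in an inner product space, with labels in $[K]$. They are *weakly separable with margin $\gamma>0$* if some vectors $w_1,\dots,w_K$ with $\sum_i\|w_i\|^2\le1$ satisfy
$$\langle w_{y_t}-w_i,x_t\rangle\ge\gamma\qquad\text{for all $t$ and all $i\ne y_t$.}$$
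They are *strongly separable with margin $\gamma$* if some vectors with $\sum_i\|w_i\|^2\le1$ satisfy
$$\langle w_{y_t},x_t\rangle\ge\gamma/2,\qquad\langle w_i,x_t\rangle\le-\gamma/2\qquad\text{for all $t$ and all $i\ne y_t$.}$$

To exclude trivial cases we assume $K\ge2$ and $T\ge1$. For $i\ne j$, the norm constraint gives
$$\|w_i-w_j\|^2\le2\|w_i\|^2+2\|w_j\|^2\le2.\tag{1}$$
In particular, weakly separable examples in $X$ have $\gamma\le\sqrt2$.

## 4. Algorithm for strongly separable features

The *rational kernel* on $X$ is
$$k(x,x')=\frac1{1-\frac12\langle x,x'\rangle}=\sum_{n\ge0}2^{-n}\langle x,x'\rangle^n .$$
Thus $k(x,x)\le2$, and $k(x,x')=\langle\phi(x),\phi(x')\rangle$ for the feature map
$$\phi(x)=\left(2^{-n/2}x^{\otimes n}\right)_{n\ge0}\in H,$$
where $H$ is the Hilbert space $\bigoplus_{n\ge0}(\mathbb R^d)^{\otimes n}$.

The choice of feature map does not matter. Separating vectors can be projected onto the span of the examples, and the Gram matrix determines that span up to isometry. Our results therefore hold for every feature map of $k$, including the map into $\ell_2$ used by Beygelzimer et al.

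> **Algorithm 1 (Beygelzimer et al., 2019).** Start with $h_1=\dots=h_K=0\in H$. In round $t$, let $S_t=\{i:\langle h_i,\phi(x_t)\rangle\ge0\}$.
> - If $S_t\ne\emptyset$, predict any $\widehat y_t\in S_t$. If this is wrong, subtract $\phi(x_t)$ from $h_{\widehat y_t}$.
> - If $S_t=\emptyset$, predict a uniformly random $\widehat y_t\in[K]$. If this is right, add $\phi(x_t)$ to $h_{\widehat y_t}$.

Each $h_i$ is stored as a signed list of examples. Round $t$ then needs fewer than $t$ kernel evaluations and takes $O(dt+K)$ arithmetic operations. We include the proof of the following guarantee in Appendix A.

**Theorem 2 (Mistake bound under strong separability; Beygelzimer et al., 2019).** *If $(\phi(x_t),y_t)_{t=1}^T$ is strongly separable with margin $\gamma'$, then Algorithm 1 makes at most $8(K-1)/\gamma'^2$ mistakes in expectation.*

## 5. From a weak margin to a strong margin

Throughout this section and its proofs, let
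$$m=K-1,\qquad\delta=\gamma/2,\qquad r=2\left\lceil\tfrac14\log_2(4K-3)\right\rceil+1,\qquad s=\lceil\log_2(1/\delta)\rceil .$$
Since $\gamma\le\sqrt2$, we have $\delta<1$ and $s\ge1$. With $a=\lceil\log_2(2m)\rceil$ and $b=\lceil1/\sqrt\delta\,\rceil$, the two margins obtained by Beygelzimer et al. are
$$\gamma_1=\frac{(376\,ab)^{-ab/2}}{2\sqrt K},\qquad
\gamma_2=\frac{\left(2^{s+1}rm(4s+2)\right)^{-(s+1/2)rm}}{4\sqrt K\,(4m-1)\,2^m}.$$

**Theorem 3 (Margin transformation).** *Let the examples $(x_t,y_t)_{t=1}^T$ in $X\times[K]$ be weakly separable with margin $\gamma$. Put*
$$W_1=2\,(8m)^{1/\sqrt\delta},\qquad W_2=(m+3)\,2^{rs(s+1)m},\qquad W=\min\{W_1,W_2\}.$$
*Then $(\phi(x_t),y_t)_{t=1}^T$ is strongly separable with margin*
$$\gamma'=\frac1{W\sqrt K}\;\ge\;\max\{\gamma_1,\gamma_2\}.$$

Theorems 2 and 3 together give the mistake bound.

**Corollary 4 (Mistake bound under weak separability).** *On examples in $X\times[K]$ that are weakly separable with margin $\gamma$, the expected number of mistakes of Algorithm 1 is at most*
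$$8K(K-1)W^2=\min\left(2^{O(\sqrt{1/\gamma}\,\log K)},\;2^{O(K\log K\,\log^2(2/\gamma))}\right).$$

### 5.1. Proof of Theorem 3

**Overview.** Fix a class $i$ and consider the $m$ numbers $z_j=\frac12\langle w_i-w_j,x_t\rangle$ for $j\ne i$. If $y_t=i$, all of them are at least $\delta$. Otherwise one of them is at most $-\delta$. We distinguish these cases by a power series in $z$ with small coefficients, and then write that series as a linear function of $\phi(x_t)$.

The *weight* $\|F\|_1$ of a real power series $F$ is the sum of the absolute values of its coefficients. A series of finite weight converges absolutely when all its variables lie in $[-1,1]$. By the triangle inequality,
$$\|F+G\|_1\le\|F\|_1+\|G\|_1,\qquad\|FG\|_1\le\|F\|_1\|G\|_1.\tag{2}$$

Let $A$ and $B$ be univariate power series of finite weight. Call the pair $(A,B)$ *admissible* if both are non-negative on $[-1,1]$ and
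$$A(z)\ge\max\{1,\;mB(z)\},\qquad B(-z)\ge2A(-z)\qquad\text{for all }z\in[\delta,1].\tag{3}$$

**Lemma 5 (Separating series).** *Let $(A,B)$ be admissible, and define*
$$F(z_1,\dots,z_m)=2\prod_{j=1}^mA(z_j)\;-\;\sum_{j=1}^mB(z_j)\prod_{l\ne j}A(z_l)\;-\;\frac12 .$$
*Then, for $z\in[-1,1]^m$:*

1. *$F(z)\ge1/2$ if $z_j\ge\delta$ for every $j$;*
2. *$F(z)\le-1/2$ if $z_j\le-\delta$ for some $j$.*

*Moreover, $\|F\|_1\le2\|A\|_1^m+m\|B\|_1\|A\|_1^{m-1}+1/2$.*

The weight of $A$ is paid $m$ times and the weight of $B$ only once. This explains why there are two bounds: we can take $A$ constant and put all the cost into $B$, or share the cost equally.

**Lemma 6 (Two admissible pairs).**

1. *There is an admissible pair with $\|A\|_1=1$ and $m\|B\|_1\le(8m)^{1/\sqrt\delta}$.*
2. *There is an admissible pair with $\|A\|_1=\|B\|_1\le2^{rs(s+1)}$.*

The last lemma carries a power series into the feature space.

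**Lemma 7 (Weight bounds norm).** *Let $F$ be a power series in $m$ variables of finite weight, and let $v_1,\dots,v_m\in\mathbb R^d$ have norm at most $1/\sqrt2$. Then some $c\in H$ with $\|c\|\le\|F\|_1$ satisfies*
$$\langle c,\phi(x)\rangle=F(\langle v_1,x\rangle,\dots,\langle v_m,x\rangle)\qquad\text{for all }x\in X.$$

Appendix B proves the three lemmas, and Appendix C combines them.

## A. Proof of Theorem 2

Let $u_1,\dots,u_K$ witness strong separability, and let $U$ be the number of updates. An update adds $\varepsilon\phi(x_t)$ to $h_{\widehat y_t}$, where the sign $\varepsilon$ satisfies
$$\varepsilon\langle h_{\widehat y_t},\phi(x_t)\rangle\le0,\qquad\varepsilon\langle u_{\widehat y_t},\phi(x_t)\rangle\ge\gamma'/2 .$$
So each update increases $\sum_i\|h_i\|^2$ by at most $k(x_t,x_t)\le2$, and increases $\sum_i\langle u_i,h_i\rangle$ by at least $\gamma'/2$. Cauchy–Schwarz gives $U\gamma'/2\le\sqrt{2U}$, that is, $U\le8/\gamma'^2$.

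Now condition on the past and on $(x_t,y_t)$. If $S_t\ne\emptyset$, a mistake occurs exactly when an update does. If $S_t=\emptyset$, their probabilities are $(K-1)/K$ and $1/K$ respectively. Summing over $t$, the expected number of mistakes is at most $(K-1)\,\mathbf E[U]$. ∎

## B. Proofs of Lemmas 5, 6 and 7

*Proof of Lemma 5.* Write $F=2P-\sum_jP_j-\frac12$, where
$$P=\prod_jA(z_j),\qquad P_j=B(z_j)\prod_{l\ne j}A(z_l)\ge0 .$$
If every $z_j\ge\delta$, then (3) gives $P\ge1$ and $P_j\le P/m$ for every $j$. Hence $F\ge P-\frac12\ge\frac12$. If some $z_j\le-\delta$, then (3) gives $P_j\ge2P$ for that $j$. Hence $F\le-\frac12$. The weight bound follows from (2). ∎

*Proof of Lemma 6, part 1.* Choose $\lambda>0$ so that $e^{2\lambda\sqrt\delta}=8m$, and let
$$C(z)=\sum_{n\ge0}\frac{(-\lambda^2z)^n}{(2n)!},\qquad A=1,\qquad B=C^2/m .$$
Both $A$ and $B$ are non-negative. For $z\in[\delta,1]$,
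$$mB(z)=\cos^2(\lambda\sqrt z)\le1,\qquad mB(-z)=\cosh^2(\lambda\sqrt z)\ge\tfrac14e^{2\lambda\sqrt\delta}=2m,$$
which is (3). Finally, $m\|B\|_1\le\|C\|_1^2=\cosh^2\lambda\le e^{2\lambda}=(8m)^{1/\sqrt\delta}$. ∎

*Proof of Lemma 6, part 2.* Take the non-negative polynomials
$$A(z)=\prod_{n=0}^{s-1}(1+2^nz)^{2r},\qquad B(z)=A(-z).$$
Let $z\in[\delta,1]\subseteq[2^{-s},1]$. Then $A(z)\ge1$, and each ratio $|1-2^nz|/(1+2^nz)$ is at most $1$. Some $n\in\{0,\dots,s-1\}$ has $2^nz\in[\frac12,1]$, and its ratio is at most $\frac13$. Hence $A(z)\ge9^rA(-z)$. This gives (3), because $9^r\ge4^r\ge4K-3\ge\max\{m,2\}$. Finally,
$$\|A\|_1=\|B\|_1=A(1)\le\prod_{n=0}^{s-1}2^{2r(n+1)}=2^{rs(s+1)}.\qquad∎$$

*Proof of Lemma 7.* To a monomial $z_{j_1}\cdots z_{j_n}$ assign the vector $2^{n/2}\,v_{j_1}\otimes\dots\otimes v_{j_n}$ in the $n$-th summand of $H$; for $n=0$ this is the scalar $1$. This vector has norm at most $1$, and its inner product with $\phi(x)$ is $\langle v_{j_1},x\rangle\cdots\langle v_{j_n},x\rangle$. Let $c$ be the sum of these vectors, each multiplied by the coefficient of its monomial in $F$. The sum converges absolutely in $H$, has norm at most $\|F\|_1$, and satisfies the required identity term by term. ∎

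## C. Proof of Theorem 3

Apply Lemma 5 to the two pairs of Lemma 6. The resulting series have weights at most
$$(8m)^{1/\sqrt\delta}+\tfrac52\le W_1\qquad\text{and}\qquad(m+2)\,2^{rs(s+1)m}+\tfrac12\le W_2 .$$
Let $F$ be the one of smaller weight, so that $\|F\|_1\le W$.

Let $w_1,\dots,w_K$ witness weak separability, and fix $i\in[K]$. By (1), the $m$ vectors $v_j=(w_i-w_j)/2$, $j\ne i$, have norm at most $1/\sqrt2$. Let $c_i$ be the vector that Lemma 7 gives for $F$ and these $v_j$.

All the numbers $\langle v_j,x_t\rangle$ lie in $[-1,1]$, so Lemma 5 applies to them. If $y_t=i$, they are all at least $\delta$, and $\langle c_i,\phi(x_t)\rangle\ge\frac12$. If $y_t\ne i$, the one with $j=y_t$ is at most $-\delta$, and $\langle c_i,\phi(x_t)\rangle\le-\frac12$. Since $\sum_i\|c_i\|^2\le KW^2$, the vectors $c_i/(W\sqrt K)$ witness strong separability with margin $\gamma'=1/(W\sqrt K)$.

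It remains to compare constants. Since $a\ge1$, we have $8m\le4\cdot2^a\le8^a$. Therefore
$$W_1\le2\cdot8^{ab}=2\cdot64^{ab/2}\le2\,(376\,ab)^{ab/2}=\frac1{\gamma_1\sqrt K}.$$
Comparing prefactor, base and exponent separately,
$$W_2=(m+3)\left(2^{s+1}\right)^{srm}\le4(4m-1)2^m\left(2^{s+1}rm(4s+2)\right)^{(s+1/2)rm}=\frac1{\gamma_2\sqrt K}.$$
Hence $\gamma'\ge\max\{\gamma_1,\gamma_2\}$. ∎
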